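\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\train}{\mathrm{train}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}

\title{A sharp initialization threshold for the classical simulation\\ of quantum neural networks}
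\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which random initializations make quantum neural networks with Clifford encoding classically simulable. We consider noiseless networks of any width and depth, made of Pauli rotations with independent angles and of Clifford gates, with intermediate measurements and feedforward allowed. For any distribution of the angles with at least three points in its support and with $|\E\cos\theta|+|\E\sin\theta|<1$, we estimate the model function at initialization and its Neural Tangent Kernel (NTK) in classical quasi-polynomial time. If $|\E\cos\theta|+|\E\sin\theta|>1$, estimating the NTK is BQP-complete. Replacing random angles by Clifford angles was known to be possible when their first two moments can be matched, which fails for a generic distribution. We prove that the first moment is enough. This holds for circuits with arbitrary fixed gates: the values of the model function under one initialization determine it, at quasi-polynomial cost, under any other nondegenerate initialization with the same first moment. In particular, two such initializations have the same barren plateaus, up to a polylogarithmic factor in the exponent.
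\end{abstract}

\tableofcontents

\section{Introduction}

A quantum neural network is a parametric quantum circuit whose expectation value $f_\theta(x)$ serves as a trainable function of an input $x$. Training starts from random parameters $\theta\in\mathbb{R}^L$. For wide networks its outcome is a Gaussian process \cite{girardi,quantitative}, whose mean is fixed by the training data and by the Neural Tangent Kernel (NTK) \cite{jacot}
\begin{equation}\label{eq:NTK}
K(x,x')=\E_\theta\,\nabla_\theta f_\theta(x)^T\nabla_\theta f_\theta(x')\,.
\end{equation}
A quantum advantage in this regime therefore requires a kernel that is hard to compute classically.

Melchor Hernandez, Pastorello and De Palma \cite{source} proved that the kernel is easy for circuits of Clifford gates and Pauli rotations with uniformly random angles. Indeed, \eqref{eq:NTK} depends on the distribution of each angle only through $\E\,e^{i\theta}$ and $\E\,e^{2i\theta}$. The uniform distribution shares these moments with a distribution on the \emph{Clifford angles} $\{0,\frac\pi2,\pi,\frac{3\pi}2\}$, where the circuit can be simulated efficiently \cite{AG}. They asked what happens for other initializations, as a step towards identifying the networks that can have a quantum advantage.

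Matching two moments cannot answer this question. A matching distribution on the Clifford angles exists only if
\begin{equation}\label{eq:two}
\E\sin2\theta=0\,,\qquad \E\cos^2\theta\ge|\E\cos\theta|\,,\qquad \E\sin^2\theta\ge|\E\sin\theta|\,.
\end{equation}
A generic distribution violates \eqref{eq:two}, and so do the standard normal distribution and the uniform distribution on $[0,\pi]$. Correcting the mismatch with signed weights has a cost exponential in $L$ \cite{heyraud}.

\subsection{Our contribution}

We show that the second moment does not need to be matched. This principle makes no reference to the Clifford group.

\begin{thm}[Informal statement of Theorem~\ref{thm:transfer}]\label{inf:1}
Consider a circuit with $L$ parametric rotations and arbitrary quantum channels between them. Let $\nu$ and $\chi$ be nondegenerate product distributions of the angles with the same first moments $\E\,e^{i\theta_j}$. From evaluations of the model function at angles drawn from $\chi$, a classical algorithm constructs a function that approximates it under $\nu$ with root mean square error $\epsilon$, in time $(1/\epsilon)^{O(\log^3L)}$.
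\end{thm}

The supports of $\nu$ and $\chi$ may be disjoint. The possible first moments of a distribution on the Clifford angles fill the square with vertices $\pm1,\pm i$, and this square turns out to be the exact boundary of classical simulability.

\begin{thm}[Informal statement of Theorem~\ref{thm:threshold}]\label{inf:2}
Consider networks of any width and depth made of Pauli rotations, Clifford gates, measurements and classical feedforward. Let the angles be iid, with a fixed distribution that has at least three points in its support.
\begin{enumerate}
\item[(a)] If $|\E\cos\theta|+|\E\sin\theta|<1$, the model function at initialization and the NTK can be estimated with inverse-polynomial precision in classical quasi-polynomial time. So can the trained mean of the wide limit, for well-conditioned training data.
\item[(b)] If $|\E\cos\theta|+|\E\sin\theta|>1$, estimating the NTK is BQP-complete, and estimating the trained mean is BQP-hard with a single training example.
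\end{enumerate}
\end{thm}

For Gaussian angles with mean $\phi$ and variance $v>0$, the transition is at
\begin{equation}
v=\log\left(1+|\sin2\phi|\right),
\end{equation}
with the simulable phase at larger variance. The standard normal distribution and the uniform distribution on $[0,\pi]$ fall under (a), while the uniform distribution on $[0,1]$ falls under (b).

\begin{rem}\label{rem:limits}
Part (a) includes all the circuits of Ref.~\cite{source}. It approximates the individual randomly initialized network as well as its moments, but its running time is quasi-polynomial. Part (b) uses feedforward, so the threshold is sharp for the full class of circuits covered by the Gottesman--Knill theorem. We do not prove that it is sharp for unitary circuits, and we do not treat the boundary of the square.
\end{rem}

The obstacle to Theorem~\ref{inf:1} is that a deep noiseless circuit need not be close to a polynomial of low degree: one qubit already computes $\cos(\theta_1+\dots+\theta_L)$. We replace low-degree polynomials with \emph{walks}, which are products of contractions and phase shifts, and we prove two statements about them. First, every model function is close to a quasi-polynomial multiple of a walk. This follows from a dimension-independent uncertainty relation for a single rotation. Second, the correlation between a model function and a walk is a bounded holomorphic function of the second moments of the angles. It can therefore be extrapolated from $\chi$ to $\nu$. Convex optimization over walks then reconstructs the model function.

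Closest to the present work are Refs.~\cite{source,heyraud}, whose efficient algorithms for second moments require \eqref{eq:two}. Other simulation theorems for variational circuits assume noise \cite{fontana}, locally scrambling layers \cite{angrisani} or small angles \cite{lerch}; see also \cite{cerezo}. For unitary circuits with Pauli observables, the part of the square with $\E\sin2\theta=0$ can also be treated, for the averaged kernel alone, by sampling pairs of Pauli paths as in \cite{rall}. Networks with feedforward are studied in \cite{deshpande}, and the effect of the initialization on barren plateaus in \cite{kulshrestha}.

The square is familiar as a noise threshold for magic states \cite{virmani,buhrman,reichardt,fujii}, and part (b) is a short application of Reichardt's distillation theorem \cite{reichardt}. In our setting the classical side of those results only gives the mean $\E_\theta f_\theta$. What is new is that the same threshold governs the kernel and the function $f_\theta$ itself. Our proof borrows the variational formula of Pusz and Woronowicz \cite{PW}, Taylor extrapolation in the spirit of Barvinok \cite{barvinok}, the sequential learning of matrix products \cite{cramer,oseledets}, a semidefinite program modeled on the one for quantum query algorithms \cite{BSS}, and the Frank--Wolfe method \cite{FW}.

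\subsection{Outline}

Section~\ref{sec:preli} defines the networks, the initializations and the walks. Section~\ref{sec:results} contains the algorithm and the formal statements, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} discusses open problems. Appendix~\ref{app} states the known results that we use.

\section{Preliminaries}\label{sec:preli}

All Hilbert spaces are finite-dimensional, and a contraction is a linear map of norm at most one. We assume $L\ge2$ and $0<\epsilon,\delta\le\frac12$. Running times count arithmetic operations.

\subsection{Assumptions on the architecture}

\begin{defn}[Model function]\label{def:model}
Let $\rho$ be a state, $\cE_1,\dots,\cE_L$ quantum channels and $O$ a self-adjoint contraction. Let $P_j=P_j^\dagger$ satisfy $P_j^2=1$, and set $\cR_{j,\theta}(\sigma)=e^{-i\theta P_j/2}\,\sigma\, e^{i\theta P_j/2}$. The associated model function is
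\begin{equation}\label{eq:model}
f(\theta)=\Tr\left[O\,(\cE_L\circ\cR_{L,\theta_L}\circ\dots\circ\cE_1\circ\cR_{1,\theta_1})(\rho)\right].
\end{equation}
When $\rho$, the $\cE_j$ and $O$ depend on an input $x$, we write $f_\theta(x)$. A \emph{query} to $f$ at $\theta$ returns an independent random number in $[-1,1]$ with mean $f(\theta)$.
\end{defn}

Each parameter appears once. Hence $f$ belongs to the space $\T$ of trigonometric polynomials of degree at most one in each angle. We have $|f|\le1$ and, by the parameter-shift rule, $|\partial_{\theta_j}f|\le1$.

\begin{defn}[Stabilizer network]
A network is a stabilizer network of size $S\ge L$ if the $P_j$ are Pauli operators and, for each $x$, the rest of the circuit consists of at most $S$ of the following operations: preparations of $|0\rangle$, one- and two-qubit Clifford gates, Pauli measurements, and classical gates or coin flips. Classical bits may control later operations. The output is a classical number in $[-1,1]$.
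\end{defn}

At Clifford angles a query to a stabilizer network takes classical time $\poly(S)$ \cite{AG}. The networks of Ref.~\cite{source}, whose observable is a combination $\sum_kc_kP_k$ of Pauli operators, are stabilizer networks after division by $\sum_k|c_k|$.

\subsection{Assumptions on the initialization}

\begin{defn}[Regular initialization]
Let $0<\lambda\le1$. A product distribution $\nu=\nu_1\otimes\dots\otimes\nu_L$ is $\lambda$-regular if for every $j$ and all $c_{-1},c_0,c_1\in\mathbb{C}$
\begin{equation}\label{eq:regular}
\E_{\nu_j}\left|c_{-1}e^{-i\theta}+c_0+c_1e^{i\theta}\right|^2\ge\lambda\left(|c_{-1}|^2+|c_0|^2+|c_1|^2\right).
\end{equation}
\end{defn}

Any distribution on the circle with at least three points in its support satisfies \eqref{eq:regular} for some $\lambda>0$. The first two moments of the angles are given to our algorithms. We write $\langle g,h\rangle_\nu=\E_\nu\,\bar gh$, with norm $\norm{\cdot}_\nu$. \emph{The positive constants $C$, $c$ and those hidden in $O(\cdot)$ depend only on $\lambda$}, and may change from line to line.

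\subsection{The neural tangent kernel}

The empirical NTK is $\hat K_\theta(x,x')=\nabla_\theta f_\theta(x)^T\nabla_\theta f_\theta(x')$, and the analytic NTK is $K=\E_\nu\hat K_\theta$. Consider $d$ training inputs $X_\train$ with labels $Y\in\mathbb{R}^d$, and suppose that the restriction $K_\train$ of $K$ to these inputs is invertible. As in Ref.~\cite{source}, the \emph{trained mean} is
\begin{equation}\label{eq:mean}
\mu_\infty(x)=K(x,X_\train^T)\,K_\train^{-1}\,Y\,.
\end{equation}
It is the expected output of the trained network in the Gaussian-process limit, when the output at initialization is centered. Our theorems concern the quantity \eqref{eq:mean} and need no hypothesis on width or depth.

\subsection{Matrix product functions and walks}

A \emph{step} is a matrix-valued function $A(\theta)=\sum_{k=-1}^1e^{ik\theta}A_k$. A \emph{matrix product function} is a scalar function
\begin{equation}
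g(\theta)=A_1(\theta_1)\cdots A_L(\theta_L)\,,
\end{equation}
where the $A_j$ are steps, $A_1$ is a row and $A_L$ is a column. Its \emph{bond dimension} is the largest dimension of the matrices. Values, derivatives, sums and inner products under a product distribution can all be computed in time polynomial in $L$ and in the bond dimension.

\begin{defn}[Walk]
A step is \emph{contractive} if $A_k=V\,\Pi_k\,V'$, where $V,V'$ are contractions and $\Pi_{-1},\Pi_0,\Pi_1$ are orthogonal projectors that sum to the identity. A \emph{walk} is a matrix product function whose steps are all contractive. The set of walks, of any bond dimension, is $\W\subset\T$.
\end{defn}

Walks are bounded by one. Taking direct sums shows that the contractive steps of a given size form an absolutely convex set, and so does $\W$. In particular, a step with $\sum_k\norm{A_k}\le1$ is contractive.

\begin{lem}[Compression]\label{lem:compress}
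Given a walk $w$, a product distribution $\nu$ and $0<\gamma\le1$, one can compute in polynomial time a walk $w'$ of bond dimension at most $L^2/\gamma^2$ with $\norm{w-w'}_\nu\le\gamma$.
\end{lem}
\begin{proof}
For $j=1,\dots,L-1$ in turn, let $y=A_1(\theta_1)\cdots A_j(\theta_j)$ for the current walk. Since $\norm y\le1$, the matrix $\E_\nu\,y^\dagger y$ has at most $L^2/\gamma^2$ eigenvalues above $\gamma^2/L^2$. Insert the projector onto their eigenspaces after $A_j$. The product of the remaining steps is independent of $y$ and has norm at most one, so the walk changes by at most $\gamma/L$ in $\norm\cdot_\nu$.
\end{proof}

\section{Our Results}\label{sec:results}

\subsection{A classical algorithm to change the initialization}

Let $\nu$ and $\chi$ be $\lambda$-regular, with common first moments $m_j=\E_{\nu_j}e^{i\theta}=\E_{\chi_j}e^{i\theta}$. We join their second moments by a holomorphic path. Write these moments as $m_j^2+(1-|m_j|^2)\,\zeta$, with $\zeta=\alpha_j$ for $\chi_j$ and $\zeta=\alpha'_j$ for $\nu_j$. By Fact~\ref{fact:moments} and regularity, $1-|\alpha_j|^2\ge\lambda^3$ and $1-|\alpha_j'|^2\ge\lambda^3$. Set
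\begin{equation}
b_j=\frac{\alpha'_j-\alpha_j}{1-\bar\alpha_j\alpha'_j}\,,\qquad
\zeta_j(s)=\frac{\alpha_j+b_js}{1+\bar\alpha_jb_js}\,,\qquad
n_j(s)=m_j^2+(1-|m_j|^2)\,\zeta_j(s)\,.
\end{equation}
Then $\zeta_j(0)=\alpha_j$ and $\zeta_j(1)=\alpha'_j$. Moreover,
$1-|b_j|^2=(1-|\alpha_j|^2)(1-|\alpha'_j|^2)/|1-\bar\alpha_j\alpha_j'|^2\ge\lambda^6/4$, so that
\begin{equation}\label{eq:disk}
|\zeta_j(s)|\le1\qquad\text{for }|s|\le1+c\,.
\end{equation}
Let $\E^{(s)}$ be the product functional, on trigonometric polynomials of degree at most two in each angle, whose $j$-th factor is
\begin{equation}
1\mapsto1\,,\quad e^{i\theta}\mapsto m_j\,,\quad e^{-i\theta}\mapsto\bar m_j\,,\quad e^{2i\theta}\mapsto n_j(s)\,,\quad e^{-2i\theta}\mapsto\overline{n_j(\bar s)}\,.
\end{equation}
It is holomorphic in $s$, with $\E^{(0)}=\E_\chi$ and $\E^{(1)}=\E_\nu$. We denote by $\Lambda_l$ its Taylor polynomial of order $l$ at $s=0$, evaluated at $s=1$.

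The parameters $M,\gamma,l,\beta,a,N$ of the following algorithm are fixed in Section~\ref{sec:assemble}.

\begin{algorithm}[Classical approximation of $f$ under $\nu$]\label{alg}
~
\begin{itemize}
\item From queries at angles drawn from $\chi$, find a matrix product function $h$ with $\norm{f-h}_\chi\le\beta$ (Lemma~\ref{lem:learn}).
\item Set $g_0=0$. For $i=0,\dots,N-1$:
\begin{itemize}
\item define the linear functional $\Phi_i(w)=\Lambda_l[wh]-\langle g_i,w\rangle_\nu$;
\item find a walk $w_i$ with $\re\Phi_i(w_i)\ge(1-\gamma/2)\sup_\W|\Phi_i|$ (Lemma~\ref{lem:sdp});
\item compress it to a walk $w_i'$ with $\norm{w_i-w_i'}_\nu\le\gamma$ (Lemma~\ref{lem:compress});
\item set $g_{i+1}=(1-a)\,g_i+a\,M\,w_i'$.
\end{itemize}
\item Return $g=\re g_N$.
\end{itemize}
\end{algorithm}

\subsection{Sample and computational complexity}

\begin{thm}[Formal statement of Theorem~\ref{inf:1}]\label{thm:transfer}
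Let $f$ be any model function. Let $\nu$ and $\chi$ be $\lambda$-regular with the same first moments. With probability at least $1-\delta$, Algorithm~\ref{alg} returns a matrix product function $g$ with $\norm{f-g}_\nu\le\epsilon$. The numbers of samples from $\chi$, of queries and of operations are at most
\begin{equation}\label{eq:cost}
(1/\epsilon)^{C\log^3L}\,\log\frac1\delta\,.
\end{equation}
\end{thm}

The bound does not depend on the number of qubits or on the channels. The same analysis compares the concentration of the model function under the two initializations.

\begin{cor}[Barren plateaus depend on the first moment]\label{cor:variance}
Under the hypotheses of Theorem~\ref{thm:transfer},
\begin{equation}
\Var_\nu f\le C\left(\Var_\chi f\right)^{c/\log^2L},
\end{equation}
and the same holds with $\nu$ and $\chi$ exchanged.
\end{cor}

\subsection{The initialization threshold}

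\begin{thm}[Formal statement of Theorem~\ref{inf:2}]\label{thm:threshold}
Consider stabilizer networks of size $S$.
\begin{enumerate}
\item[(a)] Let $\nu$ be $\lambda$-regular, with $|\E\cos\theta_j|+|\E\sin\theta_j|\le1-\lambda$ for every $j$. With probability at least $1-\delta$ and in time $\poly(S)\,(R/\epsilon)^{C\log^3L}\log\frac1\delta$, a classical algorithm computes any of the following for given inputs $x,x'$:
\begin{enumerate}
\item[(i)] a matrix product function within $\epsilon$ of $\theta\mapsto f_\theta(x)$ in $L^2(\nu)$, with $R=1$;
\item[(ii)] a function within $\epsilon$ of $\theta\mapsto\hat K_\theta(x,x')$ in $L^1(\nu)$, and $K(x,x')$ within $\epsilon$, with $R=L$;
\item[(iii)] $\mu_\infty(x)$ within $\epsilon$, with $R=L\,d\,(1+\|K_\train^{-1}\|_{\rm op})(1+\norm Y_2)$.
\end{enumerate}
\item[(b)] Let the angles be iid with a fixed distribution such that $|\E\cos\theta|+|\E\sin\theta|>1$. Then estimating $K(x,x')$ within a sufficiently small constant is BQP-hard, and so is estimating $\mu_\infty(x)$ within $\frac14$. This holds with one layer of rotations, one training example, constant $K_\train$, and $\E_\theta f_\theta(x)=0$ for every $x$. If the distribution can be sampled efficiently, a quantum computer estimates $K(x,x')$ within $\epsilon$ in time $\poly(S/\epsilon)$.
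\end{enumerate}
\end{thm}

Here BQP is understood as a class of promise problems. Thus the square cannot be enlarged unless BQP admits randomized classical algorithms of quasi-polynomial time.

\begin{rem}[Angle encoding]
Suppose that the input also enters through non-Clifford gates, by shifting the $j$-th angle to $\theta_j+\phi_j(x)$. Shifts preserve regularity, and the proof of (a) approximates each input separately. Hence (a) holds for arbitrary shifts if $|\E\,e^{i\theta_j}|\le(1-\lambda)/\sqrt2$. If instead the angles are iid with $|\E\,e^{i\theta}|>1/\sqrt2$, a constant shift leads to (b). With angle encoding, the critical variance of Gaussian parameters is therefore $\log2$.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary results}

\subsubsection{Weighted norms}

For a state $\sigma>0$, let $H_\sigma$ be the space of matrices with the inner product $\langle X,X'\rangle_\sigma=\Tr X^\dagger\sigma^{1/2}X'\sigma^{1/2}$. We have \cite{PW}
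\begin{equation}\label{eq:PW}
\norm X_\sigma^2=\frac1\pi\int_0^\infty\min_{A+A'=X}\left(\Tr A^\dagger A\,\sigma+t\,\Tr A'^\dagger\sigma A'\right)\frac{\de t}{t^{3/2}}\,.
\end{equation}
In an eigenbasis of $\sigma$, this is the identity $\frac1\pi\int_0^\infty\frac{t\,r\,r'}{r+t\,r'}\,t^{-3/2}\de t=\sqrt{rr'}$. It shows that $\norm X_\sigma^2$ is concave in $\sigma$. With the Kadison--Schwarz inequality, it also shows that the adjoint of a channel $\cE$ is a contraction from $H_{\cE(\sigma)}$ to $H_\sigma$.

Given a model function and an initialization, define the averaged states
\begin{equation}
\rho_1=\rho\,,\qquad\bar\rho_j=\E\,\cR_{j,\theta_j}(\rho_j)\,,\qquad\rho_{j+1}=\cE_j(\bar\rho_j)\,.
\end{equation}
\emph{They depend only on the first moments of the angles.} We may assume that they have full rank. Indeed, mixing $\rho$ and the output of each channel with a little of the maximally mixed state changes $f$ by an arbitrarily small amount, and none of our constants depends on the states. Then
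\begin{equation}\label{eq:heis}
f(\theta)=\left\langle 1,\ \cR_{1,\theta_1}^\dagger\cE_1^\dagger\cdots\cR_{L,\theta_L}^\dagger\cE_L^\dagger\,O\right\rangle_{\rho_1},
\end{equation}
where $\cR_{j,\theta}^\dagger:H_{\bar\rho_j}\to H_{\rho_j}$, each $\cE_j^\dagger:H_{\rho_{j+1}}\to H_{\bar\rho_j}$ is a contraction, $\norm 1_{\rho_1}=1$ and $\norm O_{\rho_{L+1}}\le1$.

\subsubsection{An uncertainty relation for one rotation}

Fix a state $\sigma>0$ and one rotation with generator $P$. Let its angle satisfy \eqref{eq:regular} and have first moment $m$. Set $Q_\pm=(1\pm P)/2$ and
\begin{equation}
\Pi_{\pm1}X=Q_\pm XQ_\mp\,,\qquad\Pi_0X=Q_+XQ_++Q_-XQ_-\,,\qquad U_\theta=\cR_\theta^\dagger=\sum_ke^{ik\theta}\,\Pi_k\,.
\end{equation}
For $|z|\le1$ let
\begin{equation}
\sigma_z=\Pi_0\sigma+\bar z\,\Pi_1\sigma+z\,\Pi_{-1}\sigma\,,\qquad N_z(X)=\norm X_{\sigma_z}^2\,.
\end{equation}
Thus $\sigma_1=\sigma$, the averaged state after the rotation is $\sigma_m$, and $N_{e^{i\theta}z}(X)=N_z(U_\theta X)$. We write $\tau=\sigma_0$. In $H_\tau$ the $\Pi_k$ are orthogonal projectors and $U_\theta$ is unitary.

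The function $z\mapsto N_z(X)$ is smooth and concave. Let $\ell_z(X)\ge N_z(X)$ be its tangent plane at $z=0$, and define the \emph{loss}
\begin{equation}
\Delta(X)=N_0(X)-\int_0^{2\pi}N_{e^{i\theta}}(X)\,\frac{\de\theta}{2\pi}\,.
\end{equation}
The loss is a nonnegative quadratic form invariant under $U_\theta$, so $\Delta(X)=\sum_k\Delta(\Pi_kX)$.

\begin{lem}\label{lem:loss}
For $|z|\le1$ we have
\begin{equation}\label{eq:loss}
0\le\ell_z-N_z\le3\Delta\,,\qquad\qquad\E\,N_{e^{i\theta}}\le N_m-\lambda\Delta\,.
\end{equation}
\end{lem}
\begin{proof}
By Fact~\ref{fact:FR}, a nonnegative trigonometric polynomial of degree at most two is bounded by three times its uniform average, and its expectation is at least $\lambda$ times that average. On the unit circle $\ell_z-N_z$ is such a polynomial, with average $\Delta$. Convexity extends the upper bound to the disk. Let now $\ell'$ be the tangent plane at $m$. On the circle $\ell'_z-N_z$ is again such a polynomial. Its expectation is $N_m-\E\,N_{e^{i\theta}}$, and its uniform average is at least $\Delta$ because $\ell'_0\ge N_0$.
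\end{proof}

The ranges of the $\Pi_k$ are orthogonal in $H_\tau$, but not in $H_\sigma$. The next lemma says that any overlap between them is paid for by a loss.

\begin{lem}[Uncertainty relation]\label{lem:uncertainty}
There is a linear map $B$, with $\Pi_kB\,\Pi_{k'}=0$ unless $|k-k'|=1$, such that
\begin{equation}
\ell_1(X)=\norm X_\tau^2+2\re\langle X,BX\rangle_\tau\,,\qquad\norm{BX}_\tau^2\le C\Delta(X)\,.
\end{equation}
\end{lem}
\begin{proof}
\emph{Step 1: the tangent and the loss.} Let $\mathsf L$ and $\mathsf R$ be left and right multiplication by $\tau$, and let $\omega=\log\mathsf R-\log\mathsf L$. These maps preserve each of the four blocks of a matrix with respect to $Q_\pm$. The minimizers in \eqref{eq:PW} for the state $\tau$ are
\begin{equation}
A_t=\frac t{e^\omega+t}\,X\,,\qquad A_t'=\frac{e^\omega}{e^\omega+t}\,X\,,\qquad\text{and satisfy}\quad A_t\tau=t\,\tau A_t'\,.
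\end{equation}
Inserting them in \eqref{eq:PW} for $\sigma_z$ gives an affine upper bound on $N_z$ that is tight at $z=0$. This bound is therefore $\ell_z$. With $o=\sigma-\tau$ we get
\begin{equation}\label{eq:tangent}
\ell_1(X)-N_0(X)=\frac1\pi\int_0^\infty\left(\Tr A_t^\dagger A_t\,o+t\,\Tr A_t'^\dagger oA_t'\right)\frac{\de t}{t^{3/2}}\,.
\end{equation}
For the state $\sigma$, use instead the pair $(A_t-J,\,A_t'+J)$, and set $Z_t=A_t\sigma-t\,\sigma A_t'=A_to-t\,oA_t'$. We have $\sigma\le\sigma_1+\sigma_{-1}=2\tau$, so the bracket in \eqref{eq:PW} changes by at most $-2\re\Tr J^\dagger Z_t+2\Tr J^\dagger(\mathsf R+t\mathsf L)J$. Minimizing over $J$ gives
\begin{equation}\label{eq:gap}
\ell_1(X)-N_1(X)\ge\frac1{2\pi}\int_0^\infty\norm{(\mathsf R+t\mathsf L)^{-1/2}Z_t}_2^2\,\frac{\de t}{t^{3/2}}\,,
\end{equation}
where $\norm\cdot_2$ is the Hilbert--Schmidt norm.

\emph{Step 2: a change of variables.} Identify $H_\tau$ with the Hilbert--Schmidt space through $x=\tau^{1/4}X\tau^{1/4}$. Let $\mathsf K$ and $\mathsf K'$ be right and left multiplication by $\tau^{-1/2}o\,\tau^{-1/2}$. They are self-adjoint, and they exchange the ranges of $\Pi_0$ and $1-\Pi_0$. Put $t=e^u$ and
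\begin{equation}
\varphi(v)=\frac{e^{v/4}}{1+e^v}\,,\qquad\eta(v)=\frac{e^v}{1+e^v}\,.
\end{equation}
Then $t^{-1/4}A_t\tau^{1/2}=\varphi(\omega-u)\,x$ and $t^{1/4}\tau^{1/2}A_t'=\varphi(u-\omega)\,x$. For a real function $p$ define
\begin{equation}
\Theta[p]=\frac1\pi\int_{\mathbb R}\Big(p(\omega-u)\,\mathsf K\,\varphi(\omega-u)+p(u-\omega)\,\mathsf K'\,\varphi(u-\omega)\Big)\,\de u\,.
\end{equation}
The right-hand side of \eqref{eq:tangent} equals $\langle x,\Theta[\varphi]\,x\rangle$. Further, $t^{-1/4}(\mathsf R+t\mathsf L)^{-1/2}Z_t=y_u-y_u'$, where
\begin{equation}
y_u=\sqrt{\eta(\omega-u)}\;\mathsf K\,\varphi(\omega-u)\,x\,,\qquad y_u'=\sqrt{\eta(u-\omega)}\;\mathsf K'\varphi(u-\omega)\,x\,.
\end{equation}
Hence \eqref{eq:gap} and \eqref{eq:loss} give
\begin{equation}\label{eq:yy}
\int_{\mathbb R}\norm{y_u-y_u'}_2^2\,\de u\le6\pi\,\Delta(X)\,.
\end{equation}

\emph{Step 3: definition of $B$.} Let $\mathsf D=\frac12-2\frac{\de}{\de v}$. From $\varphi'=(\frac14-\eta)\varphi$ and $\eta'=\eta(1-\eta)$ we find $\mathsf D\varphi=2\eta\varphi$ and
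\begin{equation}
p:=\mathsf D^2\varphi=4\eta(2\eta-1)\,\varphi\,,\qquad q:=(2\mathsf D-\mathsf D^2)\varphi=8\eta(1-\eta)\,\varphi\,.
\end{equation}
The formal adjoint of $\mathsf D$ is $1-\mathsf D$, and $(1-\mathsf D)^2\varphi=\varphi-q$. Integrating by parts, for all real $r,r'$,
\begin{equation}
\int_{\mathbb R}\big(p(v+r)\,\varphi(v+r')+\varphi(v+r)\,q(v+r')\big)\,\de v=\int_{\mathbb R}\varphi(v+r)\,\varphi(v+r')\,\de v\,.
\end{equation}
Taking matrix elements between eigenvectors of $\omega$, we obtain $\Theta[p]+\Theta[q]^\dagger=\Theta[\varphi]$. Define
\begin{equation}
B=\Theta[p]\,\Pi_0+\Theta[q]\,(1-\Pi_0)\,.
\end{equation}
Every $\Theta$ exchanges the ranges of $\Pi_0$ and $1-\Pi_0$. Therefore $B$ has the required block structure and $B+B^\dagger=\Theta[\varphi]$, which is the first claim.

\emph{Step 4: the bound on $B$.} Since $\Delta(X)=\sum_k\Delta(\Pi_kX)$, we may take $X$ in the range of one $\Pi_k$. For $\psi\in L^2(\mathbb R)$, the Cauchy--Schwarz inequality in an eigenbasis of $\omega$ gives, for any family of matrices $J_u$,
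\begin{equation}\label{eq:CS}
\norm{\int\psi(\pm(\omega-u))\,J_u\,\de u}_2^2\le\norm\psi_{L^2}^2\int\norm{J_u}_2^2\,\de u\,.
\end{equation}
Let $k=0$. The function $\psi=p/\sqrt\eta=4\tanh(v/2)\,(2\cosh(v/2))^{-3/2}$ is odd and square integrable. Therefore $Bx=\frac1\pi\int\psi(\omega-u)(y_u-y_u')\,\de u$, and the bound follows from \eqref{eq:yy} and \eqref{eq:CS}.

Let $k=\pm1$. Then $y_u$ and $y_u'$ lie in different diagonal blocks, so $\norm{y_u-y_u'}_2^2=\norm{y_u}_2^2+\norm{y_u'}_2^2$. With the square integrable function $\psi=q/\sqrt\eta$ we have $Bx=\frac1\pi\int\big(\psi(\omega-u)\,y_u+\psi(u-\omega)\,y_u'\big)\de u$, and we apply \eqref{eq:CS} to each term.
\end{proof}

\subsubsection{Approximation by walks}

We now deform a rotation into a contractive step. It is essential that the deformation remains bounded on a disk of radius strictly larger than one.

\begin{lem}\label{lem:deform}
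There are steps $T_\theta(s):H_{\sigma_m}\to H_\sigma$, holomorphic in $s$ for $|s|\le1+c$, such that $T_\theta(1)=U_\theta$, the step $T_\theta(0)$ is contractive, and
\begin{equation}\label{eq:ms}
\E\norm{T_\theta(s)X}_\sigma^2\le\norm X_{\sigma_m}^2\qquad\text{for }|s|\le1+c\,.
\end{equation}
\end{lem}
\begin{proof}
By its block structure, the map of Lemma~\ref{lem:uncertainty} satisfies $U_{-\theta}BU_\theta=e^{i\theta}B^++e^{-i\theta}B^-$ for suitable $B^\pm$. Set $B_z=zB^++\bar zB^-$. For $|z|\le1$ we have $\norm{B_zX}_\tau^2\le C\Delta(X)$ and $\norm{(1+B_z)X}_\tau^2=\ell_z(X)+\norm{B_zX}_\tau^2$. By \eqref{eq:loss},
\begin{equation}\label{eq:sandwich}
N_z(X)\le\norm{(1+B_z)X}_\tau^2\le N_z(X)+C_1\Delta(X)\,.
\end{equation}
The case $z=1$ shows that $V=(1+B)^{-1}$ exists and is a contraction from $H_\tau$ to $H_\sigma$. We decompose
\begin{equation}
U_\theta=V\,U_\theta\,(1+B_m)+E_\theta\,,\qquad E_\theta=V\,U_\theta\,(B_{e^{i\theta}}-B_m)=V(BU_\theta-U_\theta B_m)\,.
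\end{equation}
The last expression shows that $E_\theta$ is a step. Also, $\norm{E_\theta X}_\sigma^2\le C\Delta(X)$.

Next we bound the cross term. Let $Z=U_\theta(1+B_{e^{i\theta}})X$ and $Z'=U_\theta(B_{e^{i\theta}}-B_m)X$, so that $U_\theta X=VZ$ and $E_\theta X=VZ'$. Then
\begin{equation}
\langle U_\theta X,E_\theta X\rangle_\sigma=\langle Z,Z'\rangle_\tau-\langle Z,(1-V^\dagger V)Z'\rangle_\tau\,.
\end{equation}
Since $\E B_{e^{i\theta}}=B_m$, the first term has expectation $\E\norm{Z'}_\tau^2\le C\Delta(X)$. We have $0\le1-V^\dagger V\le1$, and $\langle Z,(1-V^\dagger V)Z\rangle_\tau\le C_1\Delta(X)$ by \eqref{eq:sandwich}. By the Cauchy--Schwarz inequality the second term is also at most $C\Delta(X)$ in modulus. Together with \eqref{eq:loss}, this gives for $|s|\le2$
\begin{equation}\label{eq:almost}
\E\norm{\big(U_\theta+(s-1)E_\theta\big)X}_\sigma^2\le N_m(X)+\big(C_2|1-s|-\lambda\big)\,\Delta(X)\,.
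\end{equation}

It remains to absorb the last term. Let $D\ge0$ be the operator on $H_{\sigma_m}$ that represents $\Delta$. By \eqref{eq:loss}, $\lambda D<1$. Set $\Gamma=\max\{1,\,C_1,\,C_2^2/(2\lambda)\}$, $c=\lambda/(6\Gamma)$ and
\begin{equation}
T_\theta(s)=\big(U_\theta+(s-1)E_\theta\big)\big(1+(1-s)\,\Gamma D\big)^{-1}.
\end{equation}
For $|s|\le1+c$ we have
\begin{equation}
2\Gamma\re(1-s)=\Gamma\big(|1-s|^2+1-|s|^2\big)\ge\Gamma|1-s|^2-\tfrac\lambda2\ge C_2|1-s|-\lambda\,.
\end{equation}
Hence every eigenvalue $r$ of $D$ satisfies $|1+(1-s)\Gamma r|^2\ge1+(C_2|1-s|-\lambda)\,r>0$. So $T_\theta(s)$ is holomorphic, and \eqref{eq:almost} implies \eqref{eq:ms}. Finally,
\begin{equation}
T_\theta(0)=V\,U_\theta\,(1+B_m)(1+\Gamma D)^{-1},
\end{equation}
and by \eqref{eq:sandwich} the map $(1+B_m)(1+\Gamma D)^{-1}$ is a contraction from $H_{\sigma_m}$ to $H_\tau$. Thus $T_\theta(0)$ is contractive.
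\end{proof}

\begin{prop}\label{prop:walk}
Let $f$ be a model function and let $\nu$ be $\lambda$-regular. There is $g\in L^{C\log(1/\epsilon)}\,\W$ with $\norm{f-g}_\nu\le\epsilon$.
\end{prop}
\begin{proof}
In \eqref{eq:heis}, replace each $\cR_{j,\theta_j}^\dagger$ with the step given by Lemma~\ref{lem:deform} for $\sigma=\rho_j$. Call the resulting function $F_s=\sum_{k\ge0}s^kF^{(k)}$. Then $F_1=f$. Applying \eqref{eq:ms} to $\theta_1,\dots,\theta_L$ in turn gives $\norm{F_s}_\nu\le1$ for $|s|\le1+c$. By Cauchy's estimate,
\begin{equation}\label{eq:decay}
\|F^{(k)}\|_\nu\le(1+c)^{-k}.
\end{equation}
By \eqref{eq:regular} and \eqref{eq:ms}, the three Fourier coefficients of $T_\theta(s)$ have norm at most $\lambda^{-1/2}$. By the Schwarz lemma, each differs from its value at $s=0$ by at most $2\lambda^{-1/2}|s|$ when $|s|\le1$. Hence $T_\theta(s)/(1+6\lambda^{-1/2}|s|)$ is contractive. For $|s|=1/L$ we get $F_s\in e^{6/\sqrt\lambda}\,\W$. Cauchy's formula on this circle and the absolute convexity of $\W$ give
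\begin{equation}
F^{(k)}\in e^{6/\sqrt\lambda}\,L^k\,\W\,.
\end{equation}
By \eqref{eq:decay}, the sum of the first $O(\log\frac1\epsilon)$ coefficients has the required properties.
\end{proof}

\subsubsection{Extrapolation of the correlation with a walk}

\begin{prop}\label{prop:extra}
Let $\nu$ and $\chi$ be $\lambda$-regular with the same first moments. For every model function $f$, every $h\in\T$ and every $w\in\W$,
\begin{equation}\label{eq:extra}
\big|\Lambda_l[wh]-\E_\nu[wf]\big|\le C\,(1+c)^{-l}+C\,L^l\norm{f-h}_\chi\,.
\end{equation}
\end{prop}
\begin{proof}
We first prove that
\begin{equation}\label{eq:bounded}
\big|\E^{(s)}[wf]\big|\le1\qquad\text{for }|s|\le1+c\,.
\end{equation}
Let $A_{j,k}$ be the coefficients of the steps of $w$, and let $\Psi_{j,k}=\E^{(s)}[e^{ik\theta_j}\cR_{j,\theta_j}^\dagger]$. By \eqref{eq:heis}, $\E^{(s)}[wf]$ is a matrix element, between vectors of norm at most one, of the ordered product over $j$ of the maps
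\begin{equation}\label{eq:transfer}
\Big(\sum_kA_{j,k}\otimes\Psi_{j,k}\Big)\big(1\otimes\cE_j^\dagger\big)\,.
\end{equation}
For complex $s$ the functional $\E^{(s)}$ need not be an expectation. However, each $\Psi_{j,k}$ involves at most one of $e^{2i\theta}$ and $e^{-2i\theta}$. By \eqref{eq:disk} and Fact~\ref{fact:moments}, it is thus the expectation $\E'$ of $e^{ik\theta}\cR_{j,\theta}^\dagger$ under a probability distribution, depending on $k$, with first moment $m_j$. The second moment of this distribution is $n_j(s)$ for $k=0,1$ and $n_j(\bar s)$ for $k=-1$. By concavity of the weighted norm,
\begin{equation}
\norm{\Psi_{j,k}X}_{\rho_j}^2\le\E'\,\|\cR_{j,\theta}^\dagger X\|_{\rho_j}^2=\E'\norm X^2_{\cR_{j,\theta}(\rho_j)}\le\norm X_{\bar\rho_j}^2\,.
\end{equation}
Write $A_{j,k}=V\Pi_kV'$. The map $\sum_k\Pi_k\otimes\Psi_{j,k}$ is a direct sum of contractions. Hence \eqref{eq:transfer} is a contraction, which proves \eqref{eq:bounded}. Cauchy's estimate now gives $|\Lambda_l[wf]-\E_\nu[wf]|\le(1+c)^{-l}/c$.

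It remains to bound $\Lambda_l[w(h-f)]$. By the Schwarz lemma, $|n_j(s)-n_j(0)|\le2|s|$ for $|s|\le1$. Consider the bilinear form $(g,g')\mapsto\E^{(s)}[gg']$ on the span of $1,e^{\pm i\theta_j}$ in $L^2(\chi_j)$. By \eqref{eq:regular} its norm is at most $1+2|s|/\lambda$. Such norms multiply under tensor products, and $\norm w_\chi\le1$. Therefore $|\E^{(s)}[w(h-f)]|\le e^{2/\lambda}\norm{f-h}_\chi$ for $|s|=1/L$. Cauchy's estimate on this circle gives $|\Lambda_l[w(h-f)]|\le2e^{2/\lambda}L^l\norm{f-h}_\chi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}

\subsubsection{Estimation of the number of samples}

\begin{lem}\label{lem:learn}
Let $\chi$ be $\lambda$-regular and $0<\beta\le\frac12$. With $L^{C\log(L/\beta)}\log\frac1\delta$ queries and operations one finds, with probability at least $1-\delta$, a matrix product function $h$ of bond dimension at most $L^{C\log(L/\beta)}$ with $\norm{f-h}_\chi\le\beta$.
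\end{lem}
\begin{proof}
All norms and projections refer to $L^2(\chi)$. Let $\xi=\beta/(2\sqrt L)$. By Proposition~\ref{prop:walk} and Lemma~\ref{lem:compress}, $f$ is within $\xi$ of a matrix product function of bond dimension $r=L^{O(\log(1/\xi))}$.

We construct spaces $\mathcal V_j$ of functions of $\theta_1,\dots,\theta_j$ with $\dim\mathcal V_j\le r$, starting from the constants $\mathcal V_0$. Let $(e_a)$ be an orthonormal basis of $\mathcal V_j'=\mathcal V_{j-1}\otimes\mathrm{span}\{1,e^{\pm i\theta_j}\}$. For $j<L$ consider the matrix
\begin{equation}
G_{ab}=\E\left[\overline{e_a(\theta_{\le j})}\;e_b(\theta'_{\le j})\,f(\theta_{\le j},\theta_{>j})\,f(\theta'_{\le j},\theta_{>j})\right],
\end{equation}
where $\theta,\theta'$ are independent samples of $\chi$. Its eigenvalues are the squared Schmidt coefficients, across the cut after $\theta_j$, of the function obtained by projecting $f$ onto $\mathcal V_j'$ in its first $j$ variables. This function is within $\xi$ of one of Schmidt rank at most $r$. Hence the eigenvalues after the $r$-th sum to at most $\xi^2$.

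Two queries give an unbiased estimator of $G_{ab}$ with second moment at most one. By the median of means, $\poly(r/\xi)\log(L/\delta)$ queries give a Hermitian $\tilde G$ within $\xi^2$ of $G$ in trace norm, except with probability $\delta/L$. Let $\mathcal V_j$ be spanned by the $r$ leading eigenvectors of $\tilde G$, or by all of them if there are fewer. Passing from $\mathcal V_j'$ to $\mathcal V_j$ lowers the squared norm of the projection of $f$ by at most $3\xi^2$.

The projections are nested, so the squared distance of $f$ from $\mathcal V_L'$ is at most $3(L-1)\xi^2$. Finally we estimate the at most $3r$ coordinates of $f$ in $\mathcal V_L'$, with Euclidean error $\xi$. The nested bases express the result as a matrix product function of bond dimension at most $r$.
\end{proof}

\subsubsection{Optimization over walks}

\begin{lem}\label{lem:sdp}
Let $\Phi$ be a linear functional on $\T$ given in the form $\Phi(e^{ik\cdot\theta})=G_{1,k_1}\cdots G_{L,k_L}$, with matrices of dimension at most $r$. For $0<\xi\le\frac12$, a walk $w$ with $\re\Phi(w)\ge(1-\xi)\sup_\W|\Phi|$ can be found in time $\poly(L,r,\log\frac1\xi)$.
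\end{lem}
\begin{proof}
We may assume $\Phi\neq0$. After a sweep of singular value decompositions from the right and a rescaling of $\Phi$, we have $\sum_kG_{j,k}G_{j,k}^\dagger=1$ for all $j$. We claim that $\sup_\W|\Phi|^2$ is the maximum of the number $\varrho_0$ subject to
\begin{equation}\label{eq:sdp}
\varrho_L=1\,,\qquad\varrho_{j,k}\ge0\,,\qquad\sum_k\varrho_{j,k}\le\varrho_j\,,\qquad\varrho_{j-1}=\sum_kG_{j,k}\,\varrho_{j,k}\,G_{j,k}^\dagger\,.
\end{equation}
For a walk with coefficients $A_{j,k}$ we have $\Phi(w)=X_0$, where
\begin{equation}\label{eq:rec}
X_L=1\,,\qquad X_{j-1}=\sum_kG_{j,k}\,X_j\,A_{j,k}^T\,.
\end{equation}
The transpose of a contractive step is contractive, so we can write $A_{j,k}^T=V\Pi_kV'$. Set $\varrho_{j,k}=X_jV\Pi_kV^\dagger X_j^\dagger$. Then $\sum_k\varrho_{j,k}\le X_jX_j^\dagger$ and $X_{j-1}X_{j-1}^\dagger\le\sum_kG_{j,k}\varrho_{j,k}G_{j,k}^\dagger$. This gives a feasible point with $\varrho_0\ge|\Phi(w)|^2$.

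Conversely, take a feasible point and suppose that $X_jX_j^\dagger=\varrho_j$. The block row $Z=(\varrho_{j,k}^{1/2})_k$ satisfies $ZZ^\dagger\le X_jX_j^\dagger$. Hence $Z=X_jV$ for the contraction $V=X_j^+Z$, where $X_j^+$ is the pseudoinverse. Let $\Pi_k$ project onto the $k$-th block, and set $A_{j,k}^T=V\Pi_k$. Then \eqref{eq:rec} gives $X_{j-1}X_{j-1}^\dagger=\varrho_{j-1}$. At the end $X_0$ is a row of norm $\sqrt{\varrho_0}$, and absorbing a unit vector in the first step yields a walk with $\Phi(w)=\sqrt{\varrho_0}$. This proves the claim.

Every feasible point satisfies $0\le\varrho_{j,k}\le1$. The point $\varrho_{j,k}=4^{-(L-j+1)}\,1$ has value $4^{-L}$, and it remains feasible if each $\varrho_{j,k}$ is perturbed by at most $4^{-L-2}$ in norm. By Fact~\ref{fact:ellipsoid}, we can solve \eqref{eq:sdp} within $4^{-L}\xi$ in the stated time.
\end{proof}

\subsubsection{Estimation of the error and of the number of operations}\label{sec:assemble}

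By Proposition~\ref{prop:walk}, there are $M=L^{O(\log(1/\epsilon))}\ge1$ and $g^*\in M\W$ with $\norm{f-g^*}_\nu\le\epsilon/2$. Set
\begin{equation}
\gamma=\frac{\epsilon^2}{32M}\,,\qquad a=\frac{\epsilon^2}{16M^2}\,,\qquad N=\left\lceil\frac1a\log\frac4{\epsilon^2}\right\rceil .
\end{equation}
Choose $l$, and then $\beta$, so that the right-hand side of \eqref{eq:extra} is at most $\gamma$ whenever $\norm{f-h}_\chi\le\beta$. This is possible with
\begin{equation}\label{eq:params}
l=O\!\left(\log L\,\log\tfrac1\epsilon\right),\qquad\log\tfrac1\beta=O\!\left(\log^2L\,\log\tfrac1\epsilon\right).
\end{equation}
Suppose that the first step of Algorithm~\ref{alg} succeeds. Let $r_i=f-g_i$, and assume inductively that $\norm{r_i}_\nu\le1$. Since $f$ is real, $|\Phi_i(w)-\langle r_i,w\rangle_\nu|\le\gamma$ on $\W$. In particular $\sup_\W|\Phi_i|\le2$, and adding the errors of optimization and compression gives
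\begin{equation}
\re\langle r_i,w_i'\rangle_\nu\ge\sup_{w\in\W}|\langle r_i,w\rangle_\nu|-4\gamma\,.
\end{equation}
Comparing with the walk $g^*/M$, we find
\begin{equation}
\re\langle r_i,Mw_i'-g_i\rangle_\nu\ge\norm{r_i}_\nu^2-\re\langle r_i,f-g^*\rangle_\nu-\frac{\epsilon^2}8\ge\frac12\norm{r_i}_\nu^2-\frac{\epsilon^2}4\,.
\end{equation}
Since $g_i\in M\W$, we have $\norm{Mw_i'-g_i}_\nu\le2M$. Therefore
\begin{equation}
\norm{r_{i+1}}_\nu^2\le(1-a)\norm{r_i}_\nu^2+\frac{a\,\epsilon^2}2+4a^2M^2=(1-a)\norm{r_i}_\nu^2+\frac34\,a\,\epsilon^2 .
\end{equation}
This closes the induction and gives $\norm{r_N}_\nu\le\epsilon$. Taking the real part does not increase the error.

By Lemma~\ref{lem:compress}, each $g_i$ has bond dimension at most $NL^2/\gamma^2$. The number $\E^{(s)}[e^{ik\cdot\theta}h]$ is a product of matrices that are power series in $s$, the $j$-th of which depends only on $k_j$. Substituting for $s$ the nilpotent shift matrix of size $l+1$ computes its Taylor coefficients up to order $l$. So $\Phi_i$ has the form required by Lemma~\ref{lem:sdp}, with dimension at most $l+1$ times the bond dimension of $h$ plus that of $g_i$. By Lemma~\ref{lem:learn} and \eqref{eq:params}, the total cost is bounded by \eqref{eq:cost}. \qed

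\subsection{Proof of Corollary~\ref{cor:variance}}

The mean of $f$ is the same under $\nu$ and $\chi$, and $u=(f-\E f)/2$ is a model function. We may assume $u\neq0$. Approximate $u$ within $\epsilon$ under $\nu$ by Proposition~\ref{prop:walk}, and apply Proposition~\ref{prop:extra} with $h=0$ and $l=O(\log L\log\frac1\epsilon)$. This gives
\begin{equation}
\norm u_\nu^2\le\epsilon+L^{C\log(1/\epsilon)}\sup_{w\in\W}|\E_\nu[wu]|\le2\epsilon+\epsilon^{-C\log^2L}\norm u_\chi\,.
\end{equation}
Choose $\epsilon=\norm u_\chi^{1/(1+C\log^2L)}$. Then $\norm u_\nu^2\le3\epsilon$, and this bound is trivially true if $\epsilon>\frac12$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

\subsubsection{Inside the square}

Let $m_j=a+ib$ and $p=(1-|a|-|b|)/4\ge\lambda/4$. Let $\chi_j$ assign to $0,\frac\pi2,\pi,\frac{3\pi}2$ the probabilities
\begin{equation}
p+a_+\,,\qquad p+b_+\,,\qquad p+a_-\,,\qquad p+b_-\,,
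\end{equation}
where the subscripts denote positive and negative parts. The first moment of $\chi_j$ is $m_j$. It dominates $\lambda$ times the uniform distribution on the Clifford angles, so $\chi$ is $\lambda$-regular. Queries at Clifford angles take time $\poly(S)$, and Theorem~\ref{thm:transfer} proves (i).

For (ii), let $g_x$ and $g_{x'}$ be approximations with error $\xi\le\frac12$. By \eqref{eq:regular}, every $u\in\T$ satisfies $\norm{\partial_{\theta_j}u}_\nu\le\sqrt{3/\lambda}\,\norm u_\nu$. Since $|\partial_{\theta_j}f|\le1$,
\begin{equation}
\E_\nu\left|\hat K_\theta(x,x')-\nabla g_x(\theta)^T\nabla g_{x'}(\theta)\right|\le C\,L\,\xi\,.
\end{equation}
We take $\xi=\epsilon/(CL)$ and compute the expectation of $\nabla g_x^T\nabla g_{x'}$ by matrix multiplication.

For (iii), let $\kappa=\|K_\train^{-1}\|_{\rm op}$. Estimate the entries of $K_\train$ and $K(x,X_\train^T)$ within $\xi\le1/(2d\kappa)$, each with failure probability $\delta/(2d^2)$. The inverse of the estimated matrix has norm at most $2\kappa$ and is within $2\kappa^2d\,\xi$ of $K_\train^{-1}$. Since $|K|\le L$, the error in \eqref{eq:mean} is at most $2\sqrt d\,\kappa\,(1+Ld\kappa)\norm Y_2\,\xi$. Thus $\xi=\epsilon/(4R^2)$ suffices.

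\subsubsection{Outside the square}

Prepare $L$ qubits in the state $|+\rangle$, and rotate the $j$-th one about the $z$ axis by $\theta_j$. After averaging over the angles, the qubits are independent copies of the state with Bloch vector $(\E\cos\theta,\E\sin\theta,0)$.

Let $x$ be an instance of a BQP problem. By Fact~\ref{fact:magic}, for polynomially large $L$ there is a stabilizer circuit of polynomial size that consumes the qubits $3,\dots,L$ and outputs the correct answer $s\in\{\pm1\}$ with probability at least $\frac9{10}$. This probability includes the randomness of the angles. For one additional input $x_0$, let the circuit output $s=1$. Denote by $F_x(\theta_3,\dots,\theta_L)$ the mean of $s$ at fixed angles.

Measure the first two qubits along the $x$ axis, with outcomes $s_1,s_2$, and let the network output $\frac12(s_1-s_2)\,s$. Then
\begin{equation}\label{eq:hard}
f_\theta(x)=\tfrac12(\cos\theta_1-\cos\theta_2)\,F_x(\theta_3,\dots,\theta_L)\,,\qquad F_{x_0}=1\,.
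\end{equation}
This function has mean zero. Only $\theta_1$ and $\theta_2$ affect $f_\theta(x_0)$, so
\begin{equation}
K(x_0,x_0)=\tfrac12\,\E\sin^2\theta>0\,,\qquad K(x,x_0)=K(x_0,x_0)\;\E F_x\,.
\end{equation}
With the single training example $(x_0,1)$ we get $\mu_\infty(x)=\E F_x$. This number is at least $\frac45$ on yes instances and at most $-\frac45$ on no instances, which proves both hardness claims.

Conversely, a quantum computer can sample $\theta$ and query the network at $\theta\pm\frac\pi2e_j$, for both inputs and all $j$. By the parameter-shift rule this gives an unbiased estimator of $K(x,x')$ bounded by $L$, and $O(L^2/\epsilon^2)$ repetitions suffice. \qed

\begin{rem}
Training attains this value of $\mu_\infty$ at finite width. Add $n\ge2$ independent copies of \eqref{eq:hard}, divide by $\sqrt n$, and run gradient flow on the quadratic cost of $(x_0,1)$. Only the first two angles of each copy move. At every time, the expected output at $x$ is therefore $\E F_x$ times the expected output at $x_0$. If the initialization has no atoms, the output at $x_0$ converges to $1$ almost surely, because its gradient lines run from $-\sqrt n$ to $\sqrt n$.
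\end{rem}

\section{Conclusions}\label{sec:concl}

The first moment of the initialization decides whether randomly initialized stabilizer networks can be simulated. Inside the square $|\E\cos\theta|+|\E\sin\theta|<1$, no width, depth or feedforward strategy gives more than a quasi-polynomial advantage for evaluating the network at initialization or its kernel with inverse-polynomial precision. Outside the square, the kernel is as hard as general quantum computation. This answers, for stabilizer networks, the question about non-uniform initialization raised in Ref.~\cite{source}. Theorem~\ref{thm:transfer} applies to any other family of circuits that can be evaluated when each angle takes one of three or more special values.

Three problems remain open. The first is whether the NTK can be estimated in polynomial time throughout the square. The second is the location of the threshold for unitary circuits with Pauli observables: their simulable region contains the square, but it could be larger, since our hardness proof uses feedforward. The third is the complexity on the boundary of the square, and for initializations whose width shrinks polynomially with the size of the network.

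\appendix

\section{Known results used in the proofs}\label{app}

\begin{fact}[Fej\'er--Riesz, see \cite{simon}]\label{fact:FR}
Every nonnegative trigonometric polynomial of degree at most two has the form $|c_{-1}e^{-i\theta}+c_0+c_1e^{i\theta}|^2$.
\end{fact}

\begin{fact}[Carath\'eodory--Toeplitz, see \cite{simon}]\label{fact:moments}
Let $|m|<1$. A probability distribution with $\E\,e^{i\theta}=m$ and $\E\,e^{2i\theta}=m^2+(1-|m|^2)\,\zeta$ exists if and only if $|\zeta|\le1$. The Gram matrix of $e^{-i\theta},1,e^{i\theta}$ then has determinant $(1-|m|^2)^2(1-|\zeta|^2)$.
\end{fact}

\begin{fact}[Ellipsoid method \cite{GLS}]\label{fact:ellipsoid}
Suppose that the feasible set of a semidefinite program contains a known ball of radius $r_0$ and lies in a known ball of radius $r_1$, and that the objective has norm at most one. A feasible point whose value is within $\xi$ of the optimum can be found in time polynomial in the size of the program, in $\log(r_1/r_0)$ and in $\log(r_1/\xi)$.
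\end{fact}

\begin{fact}[Magic state distillation {\cite[Theorem 1]{reichardt}}, building on \cite{BK}]\label{fact:magic}
Fix a one-qubit state with Bloch vector $(a,b,0)$ and $|a|+|b|>1$. Stabilizer operations with feedforward, supplied with independent copies of this state, simulate any quantum circuit with bounded error and polynomial overhead.
\end{fact}

Ref.~\cite{reichardt} requires the squared fidelity with a Hadamard-type state to exceed $\frac12(1+1/\sqrt2)$. For the state above, the best squared fidelity with the Bloch vectors $(\pm1,\pm1,0)/\sqrt2$ is $\frac12\big(1+(|a|+|b|)/\sqrt2\big)$.

\begin{thebibliography}{99}
\bibitem{girardi} F.~Girardi and G.~De Palma, \emph{Trained quantum neural networks are Gaussian processes}, Commun. Math. Phys. 406, 92 (2025).
\bibitem{quantitative} A.~Melchor Hernandez, F.~Girardi, D.~Pastorello and G.~De Palma, \emph{Quantitative convergence of trained quantum neural networks to a Gaussian process}, Ann. Henri Poincar\'e (2025).
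\bibitem{jacot} A.~Jacot, F.~Gabriel and C.~Hongler, \emph{Neural tangent kernel: convergence and generalization in neural networks}, NeurIPS (2018).
\bibitem{source} A.~Melchor Hernandez, D.~Pastorello and G.~De Palma, \emph{Efficient classical computation of the neural tangent kernel of quantum neural networks}, arXiv preprint (2025), accepted in Quantum (2026).
\bibitem{AG} S.~Aaronson and D.~Gottesman, \emph{Improved simulation of stabilizer circuits}, Phys. Rev. A 70, 052328 (2004).
\bibitem{heyraud} V.~Heyraud, Z.~Li, K.~Donatella, A.~Le Boit\'e and C.~Ciuti, \emph{Efficient estimation of trainability for variational quantum circuits}, arXiv:2302.04649.
\bibitem{fontana} E.~Fontana, M.~S.~Rudolph, R.~Duncan, I.~Rungger and C.~C\^irstoiu, \emph{Classical simulations of noisy variational quantum circuits}, arXiv:2306.05400.
\bibitem{angrisani} A.~Angrisani, A.~Schmidhuber, M.~S.~Rudolph, M.~Cerezo, Z.~Holmes and H.-Y.~Huang, \emph{Classically estimating observables of noiseless quantum circuits}, arXiv:2409.01706.
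\bibitem{lerch} S.~Lerch et al., \emph{Efficient quantum-enhanced classical simulation for patches of quantum landscapes}, arXiv:2411.19896.
\bibitem{cerezo} M.~Cerezo et al., \emph{Does provable absence of barren plateaus imply classical simulability?}, arXiv:2312.09121.
\bibitem{rall} P.~Rall, D.~Liang, J.~Cook and W.~Kretschmer, \emph{Simulation of qubit quantum circuits via Pauli propagation}, arXiv:1901.09070.
\bibitem{deshpande} A.~Deshpande et al., \emph{Dynamic parameterized quantum circuits: expressive and barren-plateau free}, arXiv:2411.05760.
\bibitem{kulshrestha} A.~Kulshrestha et al., \emph{Exponentially many initializations to avoid barren plateaus}, arXiv:2606.18515.
\bibitem{virmani} S.~Virmani, S.~F.~Huelga and M.~B.~Plenio, \emph{Classical simulability, entanglement breaking, and quantum computation thresholds}, arXiv:quant-ph/0408076.
\bibitem{buhrman} H.~Buhrman, R.~Cleve, M.~Laurent, N.~Linden, A.~Schrijver and F.~Unger, \emph{New limits on fault-tolerant quantum computation}, FOCS (2006).
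\bibitem{reichardt} B.~W.~Reichardt, \emph{Improved magic states distillation for quantum universality}, arXiv:quant-ph/0411036.
\bibitem{fujii} K.~Fujii and S.~Tamate, \emph{Computational quantum-classical boundary of noisy commuting quantum circuits}, Sci. Rep. 6, 25598 (2016).
\bibitem{PW} W.~Pusz and S.~L.~Woronowicz, \emph{Functional calculus for sesquilinear forms and the purification map}, Rep. Math. Phys. 8, 159 (1975).
\bibitem{barvinok} A.~Barvinok, \emph{Combinatorics and Complexity of Partition Functions}, Springer (2016).
\bibitem{cramer} M.~Cramer et al., \emph{Efficient quantum state tomography}, Nat. Commun. 1, 149 (2010).
\bibitem{oseledets} I.~V.~Oseledets, \emph{Tensor-train decomposition}, SIAM J. Sci. Comput. 33, 2295 (2011).
\bibitem{BSS} H.~Barnum, M.~Saks and M.~Szegedy, \emph{Quantum query complexity and semi-definite programming}, IEEE Conference on Computational Complexity (2003).
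\bibitem{FW} M.~Frank and P.~Wolfe, \emph{An algorithm for quadratic programming}, Naval Res. Logist. Quart. 3, 95 (1956).
\bibitem{simon} B.~Simon, \emph{Orthogonal Polynomials on the Unit Circle, Part 1}, American Mathematical Society (2005).
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer (1988).
\bibitem{BK} S.~Bravyi and A.~Kitaev, \emph{Universal quantum computation with ideal Clifford gates and noisy ancillas}, Phys. Rev. A 71, 022316 (2005).
\end{thebibliography}

\end{document}
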